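\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{microtype,hyperref}
\journal{}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}
\title{Ridge Decompositions with Directions in General Position Are Well Conditioned Only on Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how stably a sum of $J$ ridge functions on a bounded Lipschitz domain $\Omega\subset\R^d$, $d\ge2$, determines its summands in $L^2(\Omega)$, modulo the polynomial identities that make the sum vanish. The profiles are arbitrary. The directions are assumed to be in general position, which is automatic for $d=2$ and holds for almost every direction set for $d\ge3$. If $\Omega$ is an ellipsoid, suitable directions give a stability constant that is polynomial in $J$, and bounded when $d=2$. On every other domain, the best constant attainable by such directions is $\exp(\Theta(J^{1/(d-1)}))$. The instability then occurs on a subspace of dimension at least $cJ^{d/(d-1)}$. The alternative between polynomial and exponential growth holds in every fixed $H^m$ norm. We deduce eigenvalue bounds for block-normalized Gram matrices of shallow networks, and worst-case iteration counts for backfitting and algebraic reconstruction. The proof compares a local sampling threshold with the highest frequency of a polynomial identity. The two can balance only in the equality case of the Blaschke--Santal\'o inequality.
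\end{abstract}

\begin{keyword}
ridge function \sep Gram matrix \sep shallow neural network \sep Radon transform \sep Blaschke--Santal\'o inequality
\MSC[2020] 65F35 \sep 41A30 \sep 44A12 \sep 52A40
\end{keyword}
\end{frontmatter}

\section{Introduction}

This paper concerns the conditioning of ridge sums
\[
 F(x)=\sum_{j=1}^Jf_j(\omega_j\cdot x)
\]
on a bounded Lipschitz domain $\Omega\subset\R^d$, $d\ge2$. The unit vectors $\omega_j$ are prescribed and pairwise nonparallel, and the profiles $f_j$ are arbitrary. The sum determines the profiles up to a finite-dimensional space $\cN$ of polynomial identities, which does not depend on $\Omega$. Let $\gamma$ be the largest number for which
\begin{equation}\label{eq:intro}
 \gamma^2\min_{p\in\cN}\sum_{j=1}^J
 \|(f_j-p_j)(\omega_j\cdot x)\|_{L^2(\Omega)}^2
 \le\|F\|_{L^2(\Omega)}^2
\end{equation}
always holds. We ask how small the stability constant $1/\gamma$ can be made by choosing the directions well.

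Linearized shallow networks with product parameter grids are ridge sums. With about $M^{d-1}$ directions and $M$ features per direction, they attain optimal Sobolev approximation orders \cite{Petrushev,LiMaoXu,FuWang,BD1}. Fixed-feature methods, however, lead to badly conditioned systems. Mao et al.\ \cite{MaoXuXu} document this and point to the lack of optimal preconditioners beyond one-dimensional ReLU networks. Ming and Yu \cite{MingYu} prove exponential ill-conditioning for Fourier and tanh feature matrices.

Our starting point is the work of Bi and Deng \cite{BD2}, who bound the Gram condition numbers of their Gaussian and tanh-difference families by $\exp(CM^2/\log M)$. They first separate the directions by homogeneous differential operators, called selectors, at a cost $\exp(O(M\log M))$. They then recover the coefficients within one direction. Each of their lower bounds uses features of a single direction. Ill-conditioning of that kind disappears when every direction group is orthonormalized, which is a univariate computation. What remains is the interaction between directions, and \eqref{eq:intro} measures it for all activations, widths and offsets at once. One may hope that this interaction is harmless when the directions are well chosen and the explicit space $\cN$ is discarded.

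The same question arises in tomography, because $\gamma$ is the bottom of the nonzero singular spectrum of the normalized Radon transform with $J$ directions. On the disc, the expansion of Logan and Shepp \cite{LoganShepp} confirms the hope. Hamaker and Solmon \cite{HamakerSolmon} estimated the convergence rate of the Kaczmarz method there. The expansion extends to balls \cite{Petrushev}. On general domains, Petersen et al.\ \cite{PSS} and Boman \cite{Boman84} studied whether the space of ridge sums is closed, that is, whether $\gamma>0$ for a fixed direction set; see also \cite{Pinkus}. Ellipsoids have been characterized by exact algebraic properties of Radon transforms \cite{KMY,Boman21}. We are not aware of an earlier characterization by conditioning, or of an earlier determination of the growth of the optimal constant in \eqref{eq:intro} on other domains.

Put $M=J^{1/(d-1)}$. A direction set is in general position if it imposes the largest possible number of conditions on the homogeneous polynomials of each degree. Every planar set has this property, and so does almost every set in higher dimensions. For large $J$, we prove the following.
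\begin{enumerate}
\item On an ellipsoid, some direction set in general position has $\gamma\ge cJ^{-2}$. On any other bounded Lipschitz domain, \emph{every} direction set in general position has $\gamma\le e^{-cM}$. This includes analytic convex domains arbitrarily close to a ball. The order $M$ of the exponent is sharp on each domain.
\item In the second case, at least $cM^d$ singular values on $\cN^\perp$ are exponentially small. This is the order of the total feature count of the networks above. For smooth convex domains of positive curvature and directions separated by $c/M$, at most $CM^d$ lie below $cJ^{-1/2}$. For equally spaced directions on a convex polygon, infinitely many are exponentially small.
\item The first alternative persists in $H^m$. It also governs the worst-case cost of backfitting, and the block-normalized Gram spectra of networks whose profile spaces resolve polynomials of degree $CM$. For the direction grids of \cite{BD2}, the number $\gamma$ is exponentially small unless $d=2$ and $\Omega$ is a disc.
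\end{enumerate}

The main new step is the upper bound for $\gamma$. Its ingredients include a dimension count of Landau type \cite{Landau} and the angular sampling threshold familiar from tomography \cite{RatteyLindgren,Stefanov}. We compare that threshold with the selector degree and find that the comparison integrates to a volume product.

Section~\ref{sec:main} states the main theorems. Sections~\ref{sec:ball} and~\ref{sec:recovery} prove lower bounds for $\gamma$, and Section~\ref{sec:instability} proves upper bounds. Section~\ref{sec:applications} contains the consequences.

\section{Ridge sums and the main theorem}\label{sec:main}

\subsection{Profiles and singular values}

Throughout, $\Omega\subset\R^d$, $d\ge2$, is a nonempty bounded connected open set with Lipschitz boundary, and $\Ball$ is the open unit ball. A \emph{direction set} is a set $X=\{\omega_1,\ldots,\omega_J\}\subset\Sph$ of $J\ge2$ pairwise nonparallel vectors. We write $\pm X=X\cup(-X)$ and $M=J^{1/(d-1)}$. Positive constants $c,C$ may change between estimates. They may depend on $\Omega$ and on parameters declared fixed, but not on $X$ or on the profiles.

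A profile $f_j$ is a complex function on the interval $\omega_j\cdot\Omega$, with norm $\|f_j\|_j=\|f_j(\omega_j\cdot x)\|_{L^2(\Omega)}$. The tuples $f=(f_j)$ form a Hilbert space with $\|f\|^2=\sum_j\|f_j\|_j^2$. Define
\[
 Tf=\sum_{j=1}^Jf_j(\omega_j\cdot x)\in L^2(\Omega),\qquad \cN=\ker T.
\]
Then $\|T\|\le\sqrt J$. For $i\ge1$, set
\begin{equation}\label{eq:gamma}
 \gamma_i(\Omega,X)=\inf_{\substack{V\subset\cN^\perp\\ \dim V=i}}\ 
 \max_{0\ne f\in V}\frac{\|Tf\|_{L^2(\Omega)}}{\|f\|},
 \qquad \gamma=\gamma_1.
\end{equation}
We refer to these min-max values as singular values. They are affine invariants. Indeed, for an invertible matrix $L$, a change of variables gives
\begin{equation}\label{eq:affine}
 \gamma_i(x_0+L\Omega,X)
 =\gamma_i\bigl(\Omega,\{L^T\omega/|L^T\omega|:\omega\in X\}\bigr).
\end{equation}

Let $\cP_k$ denote the univariate polynomials of degree at most $k$. For a compact interval $I$, let $w$ be the image of $z\in\C$ under the affine map of $I$ onto $[-1,1]$. The Green function $V_I(z)=\log|w+\sqrt{w^2-1}|\ge0$ is continuous, vanishes on $I$, and satisfies $e^{V_I(z)}\le1+2|w|$. The Legendre expansion and the Bernstein--Walsh inequality give
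\begin{equation}\label{eq:BW}
 |p(z)|\le(k+1)|I|^{-1/2}e^{kV_I(z)}\|p\|_{L^2(I)},
 \qquad p\in\cP_k,\quad z\in\C.
\end{equation}

\subsection{Selectors and polynomial identities}

Let $\cH_k$ be the space of homogeneous polynomials of degree $k$ in $d$ variables. Its dimension is $h_k=\binom{k+d-1}{d-1}$. We identify it with its restriction to $\Sph$ and use the $L^2$ norm of the normalized surface measure. Define
\[
 E_k:\cH_k\to\C^J,\qquad E_kP=(P(\omega_j))_{j=1}^J.
\]
The \emph{selector degree} $r=r(X)$ is the least $k$ for which $E_k$ is onto. Products of linear forms show that $1\le r\le J-1$.

\begin{lemma}\label{lem:kernel}
The space $\cN$ consists of the tuples $p\in(\cP_{r-1})^J$ with $\sum_jp_j(\omega_j\cdot x)=0$ on $\R^d$. In particular, it does not depend on $\Omega$.
\end{lemma}
\begin{proof}
We use the selector identity of \cite[Section~3]{BD2}. Choose $P_j\in\cH_r$ with $P_j(\omega_i)=\delta_{ij}$. In the sense of distributions on $\Omega$,
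\[
 P_j(\nabla)Tf=f_j^{(r)}(\omega_j\cdot x).
\]
If $Tf=0$, then $f_j^{(r)}=0$ on the interval $\omega_j\cdot\Omega$, so $f_j\in\cP_{r-1}$. A polynomial that vanishes on $\Omega$ vanishes everywhere. The converse is immediate.
\end{proof}

We say that $X$ is in \emph{general position} if $\operatorname{rank}E_k=\min\{h_k,J\}$ for every $k$. In that case
\begin{equation}\label{eq:general}
 \frac{r^{d-1}}{(d-1)!}\le h_{r-1}<J\le h_r\le(r+1)^{d-1},
 \qquad\text{so}\quad r\asymp M.
\end{equation}
For $d=2$, every direction set is in general position, because a nonzero binary form of degree $k$ vanishes on at most $k$ lines. Then $r=J-1$ and $\dim\cN=J(J-1)/2$. For $d\ge3$, each rank condition fails on an algebraic subset of $(\Sph)^J$. This subset is proper by Proposition~\ref{prop:ball}, and hence has measure zero.

\subsection{Main results}

\begin{theorem}[Ellipsoid alternative]\label{thm:main}
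There are constants $c,C,J_0>0$, depending only on $\Omega$, such that the following statements hold for $J\ge J_0$.
\begin{enumerate}
\item[(i)] If $\Omega$ is an ellipsoid, some set $X$ of $J$ directions in general position satisfies $\gamma(\Omega,X)\ge cJ^{-2}$. For $d=2$, the lower bound can be taken to be $1/\sqrt2$.
\item[(ii)] If $\Omega$ is not an ellipsoid, every set $X$ of $J$ directions in general position satisfies
\[
 \gamma(\Omega,X)\le\gamma_{\lceil cM^d\rceil}(\Omega,X)\le e^{-cM}.
\]
\item[(iii)] In either case, some set $X$ of $J$ directions in general position satisfies $\gamma(\Omega,X)\ge e^{-CM}$.
\end{enumerate}
\end{theorem}

Some hypothesis on the directions is necessary in (ii) when $d\ge3$. On a circular cylinder in $\R^3$, directions perpendicular to the axis reproduce the problem on the disc. Theorem~\ref{thm:volume} gives a quantitative condition that is weaker than general position.

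The number of small singular values depends on the boundary. We call $X$ \emph{$\delta$-separated} if the sine of the angle between any two of its vectors is at least $\delta$. The next theorem does not assume general position.

\begin{theorem}[Curvature and vertices]\label{thm:count}\leavevmode
\begin{enumerate}
\item[(i)] Let $\Omega$ be convex, with $C^2$ boundary and positive principal curvatures. There are $c,C>0$ such that, for every $\delta$-separated $X$ and $n=\lceil C/\delta\rceil$,
\begin{equation}\label{eq:curved}
 \max_j\min_{p\in\cP_n}\|f_j-p\|_j\le C\|Tf\|_{L^2(\Omega)}.
\end{equation}
Moreover, $\gamma_i(\Omega,X)\ge cJ^{-1/2}$ for $i>J(n+1)$.
\item[(ii)] Suppose that $\omega_0\cdot(x-x_0)\ge\alpha|x-x_0|$ on $\Omega$ for some $x_0\in\partial\Omega$, $\omega_0\in\Sph$ and $\alpha>0$. There are $C>0$ and a neighborhood $U$ of $\omega_0$ with the following property. If $k\ge1$ and $\#(\pm X\cap U)>h_{k-1}$, then
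\[
 \gamma_i(\Omega,X)\le Ck^{(d-1)/2}2^{-k}\qquad\text{for every }i\ge1.
\]
\end{enumerate}
\end{theorem}

\subsection{Proof outline}

The proof of Theorem~\ref{thm:main} has four parts.
\begin{enumerate}
\item On the ball, $T$ splits into the maps $E_k^*$. Fekete points control all of them simultaneously.
\item A chain of balls transfers this estimate to any Lipschitz domain at a cost $C^r$.
\item Suppose that the directions near $\omega$ have density above an explicit threshold $\mu_\Omega(\omega)r^{d-1}$. We then construct profiles whose sum is exponentially small on $\Omega$. They oscillate faster than a polynomial of degree $r$ can, so they are far from $\cN$.
\item Directions in general position are too numerous to stay below this threshold everywhere, unless $\Omega$ gives equality in the Blaschke--Santal\'o inequality.
\end{enumerate}

\section{Direction sets on ellipsoids}\label{sec:ball}

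Let $C_k^{d/2}$ be the Gegenbauer polynomial, and let $u_k$ be its positive multiple for which $u_k(\omega\cdot x)$ has unit norm in $L^2(\Ball)$. We use the following classical facts \cite{LoganShepp,Petrushev}. The $u_k$ form an orthonormal basis of profiles on $\Ball$. The reproducing kernel of $\cH_k$ is $C_k^{d/2}(\xi\cdot\omega)$, with $C_k^{d/2}(1)=h_k$. For $\xi,\omega\in\Sph$,
\[
 \int_{\Ball}u_k(\xi\cdot x)u_l(\omega\cdot x)\dd x
 =\delta_{kl}\,h_k^{-1}C_k^{d/2}(\xi\cdot\omega).
\]
Write $f_j=\sum_ka_{jk}u_k$ and $a_k=(a_{jk})_{j=1}^J$. Then $\|f\|^2=\sum_k\|a_k\|_2^2$ and
\begin{equation}\label{eq:split}
 \|Tf\|_{L^2(\Ball)}^2=\sum_{k\ge0}h_k^{-1}\|E_k^*a_k\|^2.
\end{equation}
If $\sigma_k$ denotes the least nonzero singular value of $E_k$, it follows that
\begin{equation}\label{eq:gamma-ball}
 \gamma(\Ball,X)^2=\inf_{k\ge0}\sigma_k^2/h_k.
\end{equation}

\begin{proposition}\label{prop:ball}
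For $d=2$, the directions with angles $\pi j/J$, $1\le j\le J$, satisfy $\gamma(\Ball,X)\ge1/\sqrt2$. For $d\ge3$ and every $J\ge2$, some set of $J$ directions in general position satisfies $\gamma(\Ball,X)\ge c_dJ^{-2}$.
\end{proposition}
\begin{proof}
\emph{The plane.} This computation is classical. The functions $e^{\ii(k-2l)\theta}$, $0\le l\le k$, form an orthonormal basis of $\cH_k$. Their images under $E_k$ have squared norm $J$. Two images coincide if their indices agree modulo $J$, and are orthogonal otherwise. Hence $\sigma_k^2=Jq$, where $q\ge1$ is the size of some residue class in $\{0,\ldots,k\}$. Since $k+1<(q+1)J$, we obtain $\sigma_k^2/h_k>1/2$.

\emph{Fekete points.} Let $d\ge3$ and choose $r$ with $h_{r-1}<J\le h_r$. Take a space $W$ of dimension $J$ with
\[
 \xi_1\cH_{r-1}\subset W\subset\cH_r.
\]
For a basis $w_1,\ldots,w_J$ of $W$, let $X$ maximize $|\det(w_i(\omega_j))|$ over $(\Sph)^J$. The maximum is positive, so the directions are pairwise nonparallel. By Cramer's rule, the Lagrange functions $L_j\in W$ satisfy $|L_j|\le1$ on $\Sph$.

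\emph{Degrees $k\ge r$.} The functions
\[
 R_j(\xi)=h_{k-r}^{-1}L_j(\xi)\,C_{k-r}^{d/2}(\xi\cdot\omega_j)
\]
belong to $\cH_k$ and satisfy $R_j(\omega_i)=\delta_{ij}$ and $\|R_j\|^2\le h_{k-r}^{-1}$. Thus $E_k$ is onto and $\sigma_k^2\ge h_{k-r}/J$. Factoring monomials gives $h_k\le h_rh_{k-r}$ and $h_r\le dh_{r-1}<dJ$. Therefore $\sigma_k^2/h_k\ge1/(dJ^2)$.

\emph{Degrees $k<r$.} Let $P\in\cH_k$, and choose $q\in\{1,2\}$ with $r-k-q$ even. Then $\xi_1^q|\xi|^{r-k-q}P\in W$, so Lagrange interpolation gives
\[
 \max_{\Sph}|\xi_1^qP|\le\sqrt J\,\|E_kP\|_2.
\]
Bernstein's inequality on great circles shows that $|P|\ge\frac12\max_{\Sph}|P|$ on some cap of angular radius $1/(2r)$. This cap contains a point with $|\xi_1|\ge1/(4r)$. Hence $\|P\|\le32r^2\sqrt J\,\|E_kP\|_2$, and $E_k$ is injective. Since $d\ge3$, we have $r^2\le2h_{r-1}<2J$. Together with $h_k<J$, this gives $\sigma_k^2/h_k\ge(64J^2)^{-2}$.

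All the maps $E_k$ have maximal rank, and \eqref{eq:gamma-ball} completes the proof.
\end{proof}

Invertible linear maps and rescalings of the individual directions preserve the ranks of the $E_k$. Proposition~\ref{prop:ball} and \eqref{eq:affine} therefore prove Theorem~\ref{thm:main}(i).

\section{Profile recovery on general domains}\label{sec:recovery}

\subsection{Chains of balls}

A bounded Lipschitz domain is a John domain, and so satisfies the Boman chain condition \cite{BKL,DRS}. Write $\Lambda B$ for the concentric dilate of a ball $B$. The condition provides $\Lambda\ge1$, a countable family $\mathcal B$ of open balls with union $\Omega$, and a ball $B_0\in\mathcal B$, with two properties.
\begin{enumerate}
\item Every point belongs to at most $\Lambda$ members of $\mathcal B$.
\item Every $B\in\mathcal B$ ends a chain $B_0,B_1,\ldots,B_q=B$ of distinct members with $B\subset\Lambda B_i$ for all $i$. Each intersection $B_{i-1}\cap B_i$ contains a ball $D_i$ with $B_{i-1}\cup B_i\subset\Lambda D_i$.
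\end{enumerate}
The next proof follows the standard chaining argument for Poincar\'e and Korn inequalities. It keeps track of the polynomial degree.

\begin{proposition}\label{prop:chain}
There is $C\ge1$, depending only on $\Omega$, such that every direction set satisfies
\[
 \gamma(\Omega,X)\ge C^{-r(X)}\gamma(\Ball,X).
\]
\end{proposition}
\begin{proof}
We may assume that $\gamma_0:=\gamma(\Ball,X)>0$. Regard a tuple $f$ as the $\C^J$-valued function $x\mapsto(f_j(\omega_j\cdot x))_j$. By Lemma~\ref{lem:kernel} and \eqref{eq:affine}, each $B\in\mathcal B$ admits $p_B\in\cN$ with
\[
 \|f-p_B\|_{L^2(B)}\le e_B:=\gamma_0^{-1}\|Tf\|_{L^2(B)}.
\]
Bounded overlap gives $\sum_Be_B^2\le\Lambda\gamma_0^{-2}\|Tf\|_{L^2(\Omega)}^2$.

Let $p$ be a vector polynomial of degree less than $r$, and let $D$ be a ball. Apply \eqref{eq:BW} in each variable on a cube inscribed in $D$, and sum the squared estimates over the components. This yields
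\[
 \sup_{2\Lambda^2D}|p|\le C^r|D|^{-1/2}\|p\|_{L^2(D)},
\]
with $C$ independent of $J$. Along the chain ending at $B$, we have $B\subset2\Lambda^2D_i$ and $\|p_{B_i}-p_{B_{i-1}}\|_{L^2(D_i)}\le e_{B_i}+e_{B_{i-1}}$. The volumes of $D_i$, $B_{i-1}$ and $B_i$ are comparable. Summation along the chain gives
\[
 |p_B-p_{B_0}|\le C^rH\quad\text{on }B,\qquad
 H=\sum_{B'\in\mathcal B}|B'|^{-1/2}e_{B'}\mathbf 1_{\Lambda B'}.
\]

For $0\le\phi\in L^2(\R^d)$, let $\phi^*$ be the uncentered Hardy--Littlewood maximal function. Since $\int_{\Lambda B}\phi\le\Lambda^d\int_B\phi^*$, Cauchy--Schwarz and the maximal theorem give
\[
 \int H\phi\le\Lambda^d\sum_Be_B\|\phi^*\|_{L^2(B)}
 \le C\Bigl(\sum_Be_B^2\Bigr)^{1/2}\|\phi\|_{L^2(\R^d)}.
\]
Thus $\|H\|_{L^2}^2\le C\sum_Be_B^2$. Consequently,
\[
 \|f-p_{B_0}\|^2\le2\sum_Be_B^2+2\Lambda C^{2r}\|H\|_{L^2}^2
 \le C_1^{2r}\gamma_0^{-2}\|Tf\|_{L^2(\Omega)}^2.\qedhere
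\]
\end{proof}

Propositions~\ref{prop:ball} and~\ref{prop:chain}, with \eqref{eq:general}, prove Theorem~\ref{thm:main}(iii).

\subsection{Domains of positive curvature}

\begin{proof}[Proof of Theorem~\ref{thm:count}(i)]
\emph{Step 1: the ball.} We interpolate with a localized kernel, as in \cite{Kunis}. For $k\ge2d$, put $l=\lfloor k/(2d)\rfloor$ and let $q\in\{0,1\}$ have the parity of $k$. Define a polynomial $\Phi$ by
\[
 \Phi(\cos\theta)=\cos^q\theta\left(\frac{\sin l\theta}{l\sin\theta}\right)^{2d}.
\]
It has degree at most $k$ and the parity of $k$. Hence $\Phi_i(\xi)=\Phi(\xi\cdot\omega_i)$ belongs to $\cH_k$. The bound $|\Phi(\cos\theta)|\le\min\{1,(l\sin\theta)^{-2d}\}$ gives $\|\Phi_i\|^2\le C/h_k$.

For $\lambda\ge1$, at most $C\lambda^{d-1}$ directions make an angle of sine at most $\lambda\delta$ with a given one. The symmetric matrix $(\Phi_i(\omega_j))$ therefore has unit diagonal and off-diagonal absolute row sums at most $C(l\delta)^{-2d}$. These sums are at most $1/2$ when $k\ge C_0/\delta$ with $C_0$ large. The inverse matrix then has absolute row sums at most $2$.

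For such $k$ and each $j$, we obtain $R\in\cH_k$ with $R(\omega_i)=\delta_{ij}$ and $\|R\|^2\le C/h_k$. Hence
\[
 |a_{jk}|^2=|\langle E_k^*a_k,R\rangle|^2\le Ch_k^{-1}\|E_k^*a_k\|^2.
\]
Summing over $k\ge C_0/\delta$ and using \eqref{eq:split} proves \eqref{eq:curved} on $\Ball$.

\emph{Step 2: an inscribed ellipsoid of full width.} By Blaschke's rolling theorem \cite{Schneider}, there are $R_0,R_1>0$ such that, at every boundary point, $\Omega$ contains a tangent ball of radius $R_0$ and lies in a tangent ball of radius $R_1$. Fix $\omega=\omega_j$, and write the points of $\overline\Omega$ that maximize $\pm\omega\cdot x$ as $x_*\pm v$. By convexity, $\Omega$ contains the balls of radius $R_0$ centered at $x_*+u(v-R_0\omega)$, $|u|\le1$. It therefore contains
\[
 \mathcal E=\{x_*+uv+R_0y:\ y\perp\omega,\ u^2+|y|^2<1\}.
\]
Since $|v|\le C$ and $\omega\cdot v\ge R_0$, the affine map from $\Ball$ onto $\mathcal E$ and its inverse have uniformly bounded linear parts. The transformed directions are thus $c\delta$-separated. Step~1 gives \eqref{eq:curved} on $\mathcal E$, with uniform constants.

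The section of $\mathcal E$ at level $u$ has measure $c(1-u^2)^{(d-1)/2}$. The outer balls show that the corresponding section of $\Omega$ has measure at most $C(1-|u|)^{(d-1)/2}$. Hence $\|g\|_j\le C\|g(\omega\cdot x)\|_{L^2(\mathcal E)}$ for every profile $g$. This proves \eqref{eq:curved} on $\Omega$.

Finally, a space of dimension greater than $J(n+1)$ contains a nonzero tuple with every $f_j$ orthogonal to $\cP_n$. For this tuple, \eqref{eq:curved} gives $\|f\|\le C\sqrt J\,\|Tf\|_{L^2(\Omega)}$.
\end{proof}

\section{Exponential instability}\label{sec:instability}

We construct profiles of the form $a_jg$. The first lemma supplies the coefficients $a_j$, and the second supplies the common factor $g$. We use $\widehat g(\xi)=\int_\R g(t)e^{-\ii\xi t}\dd t$.

\subsection{Low-rank approximation of the Fourier kernel}

We need Landau's dimension count \cite{Landau} with its sharp constant and an exponentially small uniform error.

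\begin{lemma}\label{lem:rank}
Let $\Sigma,Y\subset\R^q$ be compact and let $\beta>|\Sigma||Y|/(2\pi)^q$. There is $c>0$ such that, for all large $n$, some functions $\phi_l,\psi_l$ satisfy
\[
 \Bigl|e^{\ii ns\cdot y}-\sum_{1\le l\le\beta n^q}\phi_l(s)\psi_l(y)\Bigr|
 \le e^{-cn},\qquad s\in\Sigma,\quad y\in Y.
\]
\end{lemma}
\begin{proof}
First let $q=1$, $\Sigma=[-a,a]$ and $Y=[-b,b]$. Fix $a'>a$ and $b'>b$. Let $\chi$ be the convolution of $\mathbf 1_{[-b',b']}$ with the centered Gaussian density of variance $1/n$. Its translates by $2b'\mathbb Z$ are nonnegative and sum to one. On $Y$, the $2b'$-periodization of $\chi(y)e^{\ii nsy}$ therefore differs from $e^{\ii nsy}$ by at most
\[
 2(1-\chi(y))\le4e^{-n(b'-b)^2/2}.
\]
The Fourier coefficient of this periodization at frequency $\xi\in(\pi/b')\mathbb Z$ has modulus at most $e^{-(\xi-ns)^2/(2n)}$. Discarding the frequencies with $|\xi|>na'$ causes an exponentially small error, uniformly for $s\in\Sigma$. At most $n(2a')(2b')/(2\pi)+1$ terms remain.

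Translating the intervals multiplies the kernel by unimodular functions of $s$ and of $y$. Taking products over the coordinates proves the lemma for two cubes. In general, cover $\Sigma$ and $Y$ by finitely many cubes $\Sigma_i$ and $Y_j$ with $\sum_i|\Sigma_i|\sum_j|Y_j|<(2\pi)^q\beta$. Partition $\Sigma$ and $Y$ into subsets of these cubes. Restrict the approximation for each pair of cubes to the corresponding product of subsets, and add the results.
\end{proof}

\subsection{Wave packets that are far from polynomials}

\begin{lemma}\label{lem:packet}
Let $I=[t_-,t_+]$ with $t_-<0<t_+$, and let $\rho>|t_-t_+|^{-1/2}$. Fix a sufficiently small $\tau\in(0,1/2]$. For all large integers $n$, there is a space $\mathcal G$ of entire functions with $\dim\mathcal G\ge\tau^2n/9$ such that every $g\in\mathcal G$ with $\|g\|_{L^2(I)}=1$ satisfies
\begin{align}
 |g(z)|&\le e^{n[\tau(1+|z|^2)-\operatorname{Re}(z^2)-\rho\operatorname{Im}z]},&&z\in\C,\label{eq:packet-size}\\
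 |\widehat g(n(\rho+v))|&\le e^{n(\tau-v^2/8)},&&v\in\R,\label{eq:packet-frequency}\\
 \|g-p\|_{L^2(I)}&\ge3/4,&&p\in\cP_n.\label{eq:packet-distance}
\end{align}
\end{lemma}
\begin{proof}
Put $a=\tau/3$ and assume $[-a,a]\subset I$. Let $\mathcal G$ consist of the functions
\[
 g(z)=Q(z)e^{-nz^2+\ii n\rho z},\qquad Q\in\cP_{\lfloor a^2n\rfloor}.
\]
If $\|g\|_{L^2(I)}=1$, then $\|Q\|_{L^2(-a,a)}\le e^{a^2n}$. For large $n$, \eqref{eq:BW} gives
\[
 |Q(z)|\le\frac{n+1}{\sqrt{2a}}\,e^{a^2n}(1+2|z|/a)^{a^2n}
 \le e^{\tau n(1+|z|^2)}.
\]
This proves \eqref{eq:packet-size}. Moving the Fourier integral to the line $\operatorname{Im}z=-v/2$ gives
\[
 |\widehat g(n(\rho+v))|
 \le e^{-nv^2/4}\int_\R|Q(t-\ii v/2)|e^{-nt^2}\dd t
 \le\sqrt{2\pi/n}\;e^{n(\tau-v^2/8)},
\]
which proves \eqref{eq:packet-frequency}.

For the last estimate, consider
\[
 \Psi(z)=V_I(z)-\operatorname{Re}(z^2)-\rho\operatorname{Im}z.
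\]
Near $z=0$ we have $V_I(z)=|\operatorname{Im}\arccos w|$. As a function of $z$, $\arccos w$ is holomorphic there and real on the real axis. Its derivative at zero has modulus $|t_-t_+|^{-1/2}$. Hence there is $\rho'<\rho$ such that, for small $|t|$ and small $u\ge0$,
\[
 \Psi(t+\ii u)\le-t^2-u(\rho-\rho'-u).
\]
Also, $\Psi(t)=-t^2$ on $I$. Let $\Gamma$ be the path along $I$ that avoids zero by a sufficiently small upper semicircle. Then $\Psi\le-c_0<0$ on $\Gamma$. Both $\Gamma$ and $c_0$ are independent of $\tau$ and $n$.

For $p\in\cP_n$, Cauchy's theorem, \eqref{eq:BW} and \eqref{eq:packet-size} yield
\[
 \Bigl|\int_Igp\dd t\Bigr|=\Bigl|\int_\Gamma gp\dd z\Bigr|
 \le Cn\,e^{n(C\tau-c_0)}\|p\|_{L^2(I)}.
\]
If $C\tau<c_0$, the orthogonal projection of $g$ onto $\cP_n$ tends to zero, uniformly in $g$. This proves \eqref{eq:packet-distance}.
\end{proof}

\subsection{A local density threshold}

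Let $v_q$ be the volume of the unit ball in $\R^q$, and let $b(\omega)$ be half the length of the interval $\omega\cdot\Omega$. Define the continuous function
\begin{equation}\label{eq:mu}
 \mu_\Omega(\omega)=\frac{v_{d-1}|\Omega|}{(2\pi)^{d-1}v_d\,b(\omega)^d},
 \qquad\omega\in\Sph.
\end{equation}
From now on, $|D|$ and $\dd\omega$ refer to the unnormalized surface measure on $\Sph$.

\begin{proposition}\label{prop:local}
Fix $\omega_0\in\Sph$ and $\mu>\mu_\Omega(\omega_0)$. There is a neighborhood $U$ of $\omega_0$ such that every compact $D\subset U$ with $|D|>0$ admits constants $c,C,n_0>0$ with the following property. If $n\ge\max\{n_0,r(X)\}$ is an integer and
\[
 \#(\pm X\cap D)\ge\mu|D|n^{d-1},
\]
then there is a space $V\subset\cN^\perp$ of polynomial tuples with
\begin{equation}\label{eq:unstable}
 \begin{gathered}
 \dim V\ge cn^d,\\
 \max_j\deg f_j\le Cn,\qquad
 \|Tf\|_{L^2(\Omega)}\le e^{-cn}\|f\|\qquad(f\in V).
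 \end{gathered}
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: choose a small section.} Rotate so that $\omega_0=e_1$. Write $x=(x_1,y)$, $e_1\cdot\Omega=(\ell_-,\ell_+)$ and $Y_t=\{y:(t,y)\in\overline\Omega\}$. Since $|\partial\Omega|=0$,
\[
 \int_{\ell_-}^{\ell_+}|Y_t|\dd t=|\Omega|,\qquad
 \int_{\ell_-}^{\ell_+}[(t-\ell_-)(\ell_+-t)]^{(d-1)/2}\dd t
 =\frac{v_d\,b(e_1)^d}{v_{d-1}}.
\]
At some interior $t$, the ratio of the integrands is at most the ratio of the integrals. Translate so that this happens at $t=0$. Then
\[
 |Y_0|\,|\ell_-\ell_+|^{-(d-1)/2}\le(2\pi)^{d-1}\mu_\Omega(e_1)<(2\pi)^{d-1}\mu.
\]
We may therefore choose $I=[t_-,t_+]\subset(\ell_-,\ell_+)$, with $t_-<0<t_+$, and $\rho>|t_-t_+|^{-1/2}$ so that $|\rho Y_0|<(2\pi)^{d-1}\mu$.

As $\eta\downarrow0$, the compact sets
\[
 Y=\{(\rho+v)y:\ |v|\le\eta,\ (x_1,y)\in\overline\Omega,\ |x_1|\le2\eta\}
\]
decrease to $\rho Y_0$. Fix $\eta>0$ with $|Y|<(2\pi)^{d-1}\mu$.

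\emph{Step 2: choose the neighborhood.} Parametrize the directions near $e_1$ by $(1,s)/\sqrt{1+|s|^2}$, with slope $s\in\R^{d-1}$. The function
\[
 (t,s)\longmapsto|\{y:(t-s\cdot y,y)\in\Omega\}|
\]
is lower semicontinuous and positive on $I\times\{0\}$. Hence, for a small cap $U$ about $e_1$, there is $c_*>0$ such that
\begin{equation}\label{eq:weight}
 \|g(x_1+s\cdot y)\|_{L^2(\Omega)}\ge c_*\|g\|_{L^2(I)}
\end{equation}
for all slopes from $U$ and all $g$. Shrink $U$ so that $|s\cdot y|\le\eta$ for these slopes and all $x\in\Omega$. The parametrization has Jacobian one at $s=0$. After shrinking $U$ again, the slope set $\Sigma$ of any compact $D\subset U$ of positive measure satisfies $|\Sigma||Y|<(2\pi)^{d-1}\mu|D|$.

\emph{Step 3: choose the coefficients.} Fix $D$, and choose $\beta$ strictly between $|\Sigma||Y|/(2\pi)^{d-1}$ and $\mu|D|$. Retain $J'=\lceil\mu|D|n^{d-1}\rceil$ points of $\pm X\cap D$, with slopes $s_1,\ldots,s_{J'}$. They represent distinct members of $X$. Apply Lemma~\ref{lem:rank} with $q=d-1$, and set
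\[
 \mathcal A=\Bigl\{a\in\C^{J'}:\ \sum_ja_j\phi_l(s_j)=0\text{ for all }l\Bigr\}.
\]
Then $\dim\mathcal A\ge(\mu|D|-\beta)n^{d-1}$. For a constant $c_1>0$ independent of the slopes,
\begin{equation}\label{eq:small-sum}
 \Bigl|\sum_ja_je^{\ii ns_j\cdot y}\Bigr|\le e^{-c_1n}\|a\|_1,
 \qquad a\in\mathcal A,\quad y\in Y.
\end{equation}

\emph{Step 4: estimate the ridge sum.} Take $\mathcal G$ from Lemma~\ref{lem:packet}, with $\tau<\min\{c_1,\eta^2/8\}$. For $a\in\mathcal A$ and $g\in\mathcal G$ with $\|g\|_{L^2(I)}=1$, put
\[
 F(x)=\sum_ja_jg(x_1+s_j\cdot y),\qquad x\in\Omega.
\]
If $|x_1|>2\eta$, every argument of $g$ has modulus at least $\eta$. Then \eqref{eq:packet-size} gives $|F(x)|\le e^{n(\tau-\eta^2/2)}\|a\|_1$. If $|x_1|\le2\eta$, we use Fourier inversion:
\[
 F(x)=\frac n{2\pi}\int_\R\widehat g(n(\rho+v))\,e^{\ii n(\rho+v)x_1}
 \sum_ja_je^{\ii ns_j\cdot(\rho+v)y}\dd v.
\]
The inner sum obeys \eqref{eq:small-sum} for $|v|\le\eta$, and is at most $\|a\|_1$ otherwise. By \eqref{eq:packet-frequency},
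\[
 |F(x)|\le Cn\,e^{n\tau}\bigl(e^{-c_1n}+e^{-n\eta^2/8}\bigr)\|a\|_1.
\]
Thus $\sup_\Omega|F|\le e^{-c_2n}\|a\|_1$ for large $n$, with $0<c_2\le1$.

\emph{Step 5: form the subspace.} Choose $R$ so that $[-R,R]$ contains $I$ and all the arguments $x_1+s\cdot y$ above. By \eqref{eq:packet-size}, $|g(z)|\le e^{C_1n}\|g\|_{L^2(I)}$ for $|z|\le2R$. For a large fixed $C$, the Taylor polynomial $\widetilde g$ of degree $\lfloor Cn\rfloor$ therefore differs from $g$ by at most $e^{-n}\|g\|_{L^2(I)}$ on $[-R,R]$.

Let $g^{(l)}$ be an $L^2(I)$-orthonormal basis of $\mathcal G$. Given vectors $a^{(l)}\in\mathcal A$, put $g_j=\sum_la_j^{(l)}g^{(l)}$ and
\[
 A^2=\sum_l\|a^{(l)}\|_2^2=\sum_j\|g_j\|_{L^2(I)}^2.
\]
Let $f$ be the tuple whose ridge functions are $\widetilde g_j(x_1+s_j\cdot y)$ in the retained directions and zero in the others. Step~4 and Cauchy--Schwarz give
\[
 \|Tf\|_{L^2(\Omega)}\le Cn^{d/2}e^{-c_2n}A.
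\]
By Lemma~\ref{lem:kernel}, the profiles in $\cN$ have degree less than $r\le n$. Hence \eqref{eq:packet-distance} and \eqref{eq:weight} give, for large $n$,
\[
 \dist(f,\cN)\ge\tfrac12c_*A.
\]
The linear map from the vectors $a^{(l)}$ to the projection of $f$ onto $\cN^\perp$ is thus injective, and the projection does not change $Tf$. Its range $V$ has dimension $\dim\mathcal A\cdot\dim\mathcal G\ge cn^d$ and satisfies \eqref{eq:unstable}.
\end{proof}

\subsection{The volume product}

Let $K$ be the closed convex hull of $\Omega$. The symmetric body $K_0=\frac12(K-K)$ has support function $b$. With $K_0^\circ$ its polar body, define
\[
 s(\Omega)=|\Omega|\,|K_0^\circ|/v_d^2.
\]

\begin{lemma}\label{lem:santalo}
We have
\begin{equation}\label{eq:mass}
 \int_{\Sph}\mu_\Omega\dd\omega=\frac{2s(\Omega)}{(d-1)!}.
\end{equation}
Moreover, $s(\Omega)\le1$, with equality if and only if $\Omega$ is an ellipsoid.
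\end{lemma}
\begin{proof}
Polar coordinates give $\int_{\Sph}b^{-d}\dd\omega=d|K_0^\circ|$. The duplication formula for the gamma function gives $dv_dv_{d-1}=2(2\pi)^{d-1}/(d-1)!$. These identities prove \eqref{eq:mass}.

We next use two classical inequalities \cite{Schneider}. By the Brunn--Minkowski inequality, $|K|\le|K_0|$, with equality exactly when $K$ is a translate of $K_0$. By the Blaschke--Santal\'o inequality for symmetric convex bodies, $|K_0||K_0^\circ|\le v_d^2$, with equality exactly when $K_0$ is an ellipsoid. Since $|\Omega|\le|K|$, we obtain $s(\Omega)\le1$, and ellipsoids give equality. Conversely, equality forces $K$ to be an ellipsoid and $\overline\Omega=K$. A Lipschitz domain is the interior of its closure, so $\Omega$ is an ellipsoid.
\end{proof}

\begin{theorem}[Volume criterion]\label{thm:volume}
For every $\eps>0$, there are $c,C,n_0>0$, depending only on $\Omega$ and $\eps$, with the following property. If $X$ is any set of $J$ directions, $n\ge\max\{n_0,r(X)\}$ is an integer, and
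\[
 J\ge(s(\Omega)+\eps)\frac{n^{d-1}}{(d-1)!},
\]
then some space $V\subset\cN^\perp$ satisfies \eqref{eq:unstable}.
\end{theorem}
\begin{proof}
By \eqref{eq:mass}, we can choose $\zeta>0$ with
\[
 \int_{\Sph}(\mu_\Omega+2\zeta)\dd\omega<\frac{2(s(\Omega)+\eps)}{(d-1)!}.
\]
For each $\omega_0$, apply Proposition~\ref{prop:local} with $\mu=\mu_\Omega(\omega_0)+\zeta$. Shrink the resulting neighborhood so that $\mu\le\mu_\Omega+2\zeta$ on it. By the Lebesgue number lemma, the sphere can be divided into finitely many compact cells $D_l$ of positive measure, with overlaps of measure zero, each contained in one of these neighborhoods. Let $\mu_l$ be the corresponding value of $\mu$. The cells do not depend on $X$, and
\[
 \sum_l\mu_l|D_l|n^{d-1}<2J\le\sum_l\#(\pm X\cap D_l).
\]
Some cell therefore satisfies the hypothesis of Proposition~\ref{prop:local}. We take the worst of the finitely many constants.
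\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Lemma~\ref{lem:santalo}, $\eps=1-s(\Omega)$ is positive. By \eqref{eq:general}, Theorem~\ref{thm:volume} applies with $n=r(X)\asymp M$ when $J$ is large. Inserting the resulting space into \eqref{eq:gamma} proves the assertion.
\end{proof}

\subsection{Vertices}

\begin{proof}[Proof of Theorem~\ref{thm:count}(ii)]
Take $x_0=0$ and $\omega_0=e_1$. Let $U$ consist of the directions near $e_1$ with slope $|s|<\alpha/4$, so that $|s\cdot y|\le x_1/4$ on $\Omega$. Retain $h_{k-1}+1$ points of $\pm X\cap U$. The polynomials in $s$ of degree less than $k$ form a space of dimension $h_{k-1}$. Hence there is a unit vector $a$ with $\sum_ja_jp(s_j)=0$ for every such polynomial $p$.

For $0<\lambda\le1$, let $f^\lambda$ have the ridge functions $a_je^{-(x_1+s_j\cdot y)/\lambda}$. Expand in powers of $s_j\cdot y$. The terms of degree less than $k$ cancel in the sum, and $\sum_{l\ge k}|u|^l/l!\le2^{-k}e^{2|u|}$. Therefore
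\[
 |Tf^\lambda(x)|\le2^{-k}\|a\|_1e^{-x_1/(2\lambda)},\qquad
 \|Tf^\lambda\|_{L^2(\Omega)}\le Ck^{(d-1)/2}2^{-k}\lambda^{d/2}.
\]
The Lipschitz condition gives $|\Omega\cap\lambda\Ball|\ge c\lambda^d$, so $\|f^\lambda\|\ge c\lambda^{d/2}$.

As $\lambda\to0$, the normalized tuples concentrate at the origin. They converge weakly to zero, and so do their images under $T$. Their projections onto the finite-dimensional space $\cN$ tend to zero in norm. Given $i$, we can thus choose $i$ values of $\lambda$ for which the components in $\cN^\perp$ are as nearly orthonormal as we wish, and their images have arbitrarily small mutual inner products. Their spans give the asserted bound in \eqref{eq:gamma}.
\end{proof}

\section{Gram matrices and iterative methods}\label{sec:applications}

\subsection{Sobolev norms}

Fix an integer $m\ge1$. For tuples with $\|f\|_{(m)}^2=\sum_j\|f_j(\omega_j\cdot x)\|_{H^m(\Omega)}^2<\infty$, let $\gamma^{(m)}$ be the largest constant in
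\[
 \gamma^{(m)}\min_{p\in\cN}\|f-p\|_{(m)}\le\|Tf\|_{H^m(\Omega)}.
\]

\begin{corollary}\label{cor:sobolev}
For large $J$, the supremum of $\gamma^{(m)}$ over sets of $J$ directions in general position is at least $J^{-C}$ if $\Omega$ is an ellipsoid. Otherwise it lies between $e^{-CM}$ and $e^{-cM}$. The constants depend only on $\Omega$ and $m$.
\end{corollary}
\begin{proof}
On a bounded Lipschitz domain, polynomials of degree at most $k$, $k\ge1$, satisfy the Markov inequality $\|Q\|_{H^m}\le Ck^{2m}\|Q\|_{L^2}$ \cite{Goetgheluck}. Applying it to $Tf$ in \eqref{eq:unstable} proves the upper bound.

For the lower bounds, it suffices to show that $\gamma^{(m)}\ge cr^{-2m}\gamma$ when $\gamma>0$. Let $f\perp\cN$ and put $S=\gamma^{-1}\|Tf\|_{H^m(\Omega)}$, so that $\|f\|\le S$. For each coordinate $i$, the derivative $\partial_i^mTf$ is the ridge sum with profiles $\omega_{j,i}^mf_j^{(m)}$. Every $\omega_j$ has a coordinate of modulus at least $d^{-1/2}$. Thus \eqref{eq:intro} gives
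\[
 \sum_j\min_{p\in\cP_{r-1}}\|f_j^{(m)}-p\|_j^2\le CS^2.
\]
Integrate the minimizing polynomials $m$ times and apply the Bramble--Hilbert lemma on $\Omega$. We obtain polynomials $Q_j$ in $d$ variables, of degree less than $r+m$, with $\sum_j\|f_j(\omega_j\cdot x)-Q_j\|_{H^m}^2\le CS^2$. Then $\sum_j\|Q_j\|_{L^2}^2\le CS^2$, and the Markov inequality yields $\|f\|_{(m)}\le Cr^{2m}S$.
\end{proof}

\subsection{Block-normalized Gram matrices}

Consider a shallow network with directions $X$ and any square-integrable features. Let $U_j$ be the span of its profiles in direction $\omega_j$, and choose an orthonormal basis of each $U_j$. The $L^2(\Omega)$ Gram matrix of the resulting $N=\sum_j\dim U_j$ ridge functions is the \emph{block-normalized Gram matrix}. It corresponds to exact block-Jacobi preconditioning. Denote its eigenvalues by $\lambda_1\le\cdots\le\lambda_N\le J$, and put $\nu=\dim\cN$.

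\begin{corollary}\label{cor:gram}
There are $c,C>0$ such that the following statements hold for large $J$.
\begin{enumerate}
\item[(i)] Let $\Omega$ be an ellipsoid, with the directions of Theorem~\ref{thm:main}(i). Every network with $N>\nu$ satisfies $\lambda_{\nu+1}\ge cJ^{-4}$, and $\lambda_{\nu+1}\ge1/2$ if $d=2$.
\item[(ii)] Let $\Omega$ be any other domain, with any directions in general position. Suppose that every polynomial $p$ of degree at most $CM$ lies within distance $\eta\|p\|_j$ of $U_j$ for every $j$, where $\eta\le1/2$. Then
\[
 \lambda_{\nu+\lceil cM^d\rceil}\le4\bigl(e^{-cM}+\eta\sqrt J\bigr)^2.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Every subspace of dimension $\nu+1$ meets $\cN^\perp$ nontrivially. The min-max principle gives $\lambda_{\nu+1}\ge\gamma^2$, which proves (i).

For (ii), take $V$ from the proof of Theorem~\ref{thm:main}(ii). Tuples $f\in\cN\oplus V$ have degree at most $CM$ and satisfy $\|Tf\|\le e^{-cM}\|f\|$. Their orthogonal projections $f'$ onto $\bigoplus_jU_j$ satisfy $\|f-f'\|\le\eta\|f\|$. Hence $\|f'\|\ge\frac12\|f\|$ and $\|Tf'\|\le(e^{-cM}+\eta\sqrt J)\|f\|$. The min-max principle completes the proof.
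\end{proof}

Any $\eta>0$ in (ii) can be reached with $N\asymp M^d$ features of a real-analytic nonpolynomial activation $\sigma$. Indeed, choose $t_0$ at which no derivative of $\sigma$ vanishes. Finite differences show that the span of $\sigma(t_0+lht)$, $0\le l\le k$, tends to $\cP_k$ as $h\to0$; compare \cite{Mhaskar}.

\subsection{Backfitting and algebraic reconstruction}

Let $\Pi_j$ be the orthogonal projection in $L^2(\Omega)$ onto the ridge functions with direction $\omega_j$. Backfitting solves a least-squares problem by minimizing exactly over one profile at a time. Its error obeys
\begin{equation}\label{eq:iteration}
 F_l=F_{l-1}-\Pi_{j_l}F_{l-1},\qquad F_0\in\overline{\operatorname{ran}T}.
\end{equation}
The same recursion describes the algebraic reconstruction technique, or Kaczmarz method, when one whole projection is used per step \cite{HamakerSolmon}.

\begin{corollary}\label{cor:art}
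Let $J$ be large. On an ellipsoid, with the directions of Theorem~\ref{thm:main}(i), the greedy choice of $j_l$ halves every error within $CJ^5$ steps, and within $CJ$ steps if $d=2$. On any other domain, with any directions in general position, there is an initial error that no choice of the indices $j_l$ halves in fewer than $e^{cM}$ steps.
\end{corollary}
\begin{proof}
We have $TT^*=\sum_j\Pi_j$. By polar decomposition, $\gamma^2$ is the infimum of $\sum_j\|\Pi_jF\|^2$ over unit vectors $F\in\overline{\operatorname{ran}T}$. A step that maximizes $\|\Pi_jF_{l-1}\|$ therefore gives $\|F_l\|^2\le(1-\gamma^2/J)\|F_{l-1}\|^2$. This proves the first assertion.

In the second case, choose a unit vector $F_0$ with $\|\Pi_jF_0\|\le2e^{-cM}$ for all $j$. Since $I-\Pi_j$ is a contraction, \eqref{eq:iteration} gives
\[
 \|F_l-F_0\|\le\|F_{l-1}-F_0\|+\|\Pi_{j_l}F_0\|\le2le^{-cM}.
\]
The assertion follows after decreasing $c$.
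\end{proof}

\subsection{The recursive direction grids}

In \cite{BD2}, the set $\pm X$ is equally spaced on the circle when $d=2$. In higher dimensions, it is obtained by repeatedly lifting the circle grid to latitudes at the zeros of Jacobi polynomials of degree comparable to $M$. These grids need not be in general position, but the local threshold applies to them directly.

\begin{corollary}\label{cor:grid}
For these grids, $\gamma(\Omega,X)\ge1/\sqrt2$ if $d=2$ and $\Omega$ is a disc. In all other cases, $\gamma_{\lceil cM^d\rceil}(\Omega,X)\le e^{-cM}$ for large $J$.
\end{corollary}
\begin{proof}
The disc is covered by Proposition~\ref{prop:ball}. For $d=2$, the mean of $\mu_\Omega$ on the circle is $s(\Omega)/\pi\le1/\pi$. If $\mu_\Omega\ge1/\pi$ everywhere, then $s(\Omega)=1$ and $b$ is constant, so $\Omega$ is a disc. Otherwise choose $\omega_0$ and $\mu$ with $\mu_\Omega(\omega_0)<\mu<1/\pi$. A closed arc $D$ contains at least $J|D|/\pi-1$ points of $\pm X$. Proposition~\ref{prop:local} applies with $n=J$.

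For $d\ge3$, the selectors of \cite[Section~3]{BD2} give $r(X)\le n:=\lceil C_0M\rceil$ for a fixed $C_0$. The last coordinates of the nodes are Jacobi zeros, each carrying the same number of nodes. The angles of these zeros become equidistributed in $(0,\pi)$ \cite{Szego}. For large $J$, the closed cap $D$ of angular radius $\theta$ about $e_d$ therefore contains at least $\theta J/\pi$ of the $2J$ nodes. Since $|D|\le C\theta^{d-1}$ and $d\ge3$, a small fixed $\theta$ satisfies the hypothesis of Proposition~\ref{prop:local} with $\omega_0=e_d$ and $\mu=\mu_\Omega(e_d)+1$.
\end{proof}

\section{Conclusion}

For directions in general position on a bounded Lipschitz domain, the optimal stability constant of ridge decomposition is at most polynomial on ellipsoids and is $\exp(\Theta(J^{1/(d-1)}))$ on every other domain. In the plane, this covers all direction sets. The obstruction is independent of the activation. Outside ellipsoids, the exact polynomial identities fail to account for all approximate cancellations between directions, and orthonormalization within each direction does not remove the remaining ones.

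The results concern the singular values beyond those identities. They do not determine the smallest eigenvalue of a particular finite feature family, nor do they exclude well-conditioned families whose profile spaces omit the unstable tuples. Two questions remain open. The first is the sharp constant in the exponent and its dependence on $1-s(\Omega)$. The second is whether, for $d\ge3$, general position can be replaced by the assumption that the directions lie on no algebraic cone of degree less than $cJ^{1/(d-1)}$.

\end{document}
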